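# Rightsizing Clusters with Nested Time Windows and O(m) Spare Nodes: Constant Ratio for Three Resources, NP-Hardness for Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cold-start rightsizing for time-limited tasks, we purchase nodes from $m$ node-types to host tasks that demand $D$ resources during given spans of a timeline with $T$ timeslots. Chakaravarthy et al. obtain an approximation ratio of $O(D\cdot\min(m,T))$, up to the cost of an extra node of each type, and ask for an improvement. We study whether the factor $\min(m,T)$ can be removed when $O(m)$ spare nodes are allowed. We prove that it cannot, unless P = NP. Already for $D=4$, every constant ratio is NP-hard to achieve, even when all node-types cost the same and any two spans are nested or disjoint. For such nested spans, four is the exact threshold. When $D\le 3$, we give a deterministic polynomial time algorithm whose cost is at most a constant times the optimum plus the cost of $O(m)$ nodes. The case of $D\le3$ with arbitrary spans remains open.

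## I. Introduction

An edge or on-premise cluster must be sized before it runs. The operator chooses nodes from a catalogue, and tasks that are active at different times can reuse the same capacity. The number of resources is small (CPU, memory, disk, network), whereas the catalogue and the timeline can be long. It is therefore natural to look for guarantees that depend only on the number of resources.

**Rightsizing for Time-Limited Tasks.** Chakaravarthy et al. [1] introduced this problem as TL-Rightsizing. For tasks that demand at most half of every capacity, their two-phase algorithm outputs a solution $S$ with

$$\mathrm{cost}(S)\le 2D\cdot\min(m,T)\cdot \mathrm{opt}+\mathrm{cost}(\mathcal B),$$

where $\mathrm{cost}(\mathcal B)$ is the cost of one node of each type. They outline an extension to general tasks, and also give a linear programming (LP) based mapping whose rounding loses a factor of $m$. They leave the improvement of the ratio as an open problem.

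The factor $\min(m,T)$ disappears if there is a single node-type or a single timeslot. We ask whether it is an artifact of the algorithms, or whether combining a catalogue with a timeline makes the problem harder. The answer depends on the number of resources.

**Prior Work.** Three lines of work are relevant.

*Rightsizing and interval coloring:* Patt-Shamir and Rawitz [2] study the case $T=1$. For $T=m=1$, Sandeep [3] proves $\Omega(\log D)$ hardness for large fixed $D$. Constant ratios are known for $D=m=1$ [4]. These results are all consistent with a ratio that depends only on $D$.

*Temporary tasks:* Mapping tasks to node-types is a form of offline load balancing of temporary tasks on unrelated machines. Armon et al. [5] prove hardness within factors below 2, and give an approximation scheme for a fixed number of machines. Hwang [6] gives an efficient scheme for fixed numbers of machines and resources. For permanent jobs whose eligibility is determined by four resources, Maack and Jansen [7] prove hardness within factors below $3/2$. Nested spans lead to an online rounding problem. On unrelated machines, deterministic online rounding loses a factor of $\Theta(\log m/\log\log m)$ [8, 9], so a constant ratio by this route has to use the geometry of the capacities.

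*Geometric covering:* The node-types that can host a task are those lying in an orthant of $\mathbb R^D$. Pach and Tardos [10] show that the optimal size of $\varepsilon$-nets for orthants jumps between three and four dimensions. Lower bounds for covering do not settle our question, since buying one node of each type already covers every task.

**Our Contributions.** Let $c_{\max}$ be the largest cost of a node-type. We consider guarantees of the form

$$\mathrm{cost}(S)\le c\cdot(\mathrm{opt}+m\cdot c_{\max}),\qquad c\text{ a constant}.\tag{1}$$

The term $m\cdot c_{\max}$ equals $\mathrm{cost}(\mathcal B)$ for uniform costs, and is larger otherwise. We call the spans *nested* if any two are disjoint or one contains the other. Hourly, daily and weekly windows have this property.

- For $D=4$, achieving (1) is NP-hard for every constant $c$ (Theorem 12). This holds even with unit costs, nested spans and a timeline whose length depends only on $c$. Hence, unless P = NP, the factor $\min(m,T)$ for general tasks cannot be replaced by any function of $D$. The hard instances contain tasks that do not fit every node-type.
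- For $D\le3$ and nested spans, a deterministic polynomial time algorithm, denoted SepMap, achieves (1) with an absolute constant (Theorem 7). Costs and task sizes are arbitrary.
- For $D=5$, the hardness persists even if the algorithm may enlarge all capacities by any constant factor (Corollary 13).

The algorithm uses exponential potentials, as in online load balancing [9, 11], and planar separators, as in geometric local search [12]. Its new ingredient is a potential nested along the separator hierarchy, which makes the rounding loss independent of $m$.

The reduction builds on the rectangle family and the sibling argument of Pach and Tardos [10], and on layered label cover [13, 14]. Its intermediate step is a geometric counterpart of the hardness of rainbow-colorable hypergraphs [15]. The timeline then simulates an online adversary of the kind used in [8].

## II. Problem Definition and Modeling

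**Problem Definition [TL-Rightsizing].** We have $T$ timeslots, $D$ resources and a set $\mathcal B$ of $m$ node-types. A node-type $B$ has a price $\mathrm{cost}(B)$ and capacities $\mathrm{cap}(B,d)>0$. Each of $n$ tasks $u$ has demands $\mathrm{dem}(u,d)\ge0$ and a span, which is an interval of timeslots. We write $u\sim t$ if $u$ is active at $t$.

A solution purchases any number of nodes of each type and places each task on one node for its whole span. At every timeslot, the tasks on a node must respect its capacity in every resource. The minimum total price is denoted $\mathrm{opt}$.

Define the *size* of $u$ on $B$, and the set of types that $u$ *fits*, by

$$p(u,B)=\max_d\frac{\mathrm{dem}(u,d)}{\mathrm{cap}(B,d)},\qquad F(u)=\{B: p(u,B)\le1\}.$$

We assume that every $F(u)$ is nonempty.

**Linear Program.** We use the LP of [1], with $x(u,B)$ fixed to zero for $B\notin F(u)$. It minimizes $\sum_B\mathrm{cost}(B)\,\alpha_B$ over $x\ge0$ subject to

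$$\forall u:\ \sum_Bx(u,B)=1,\qquad \forall (B,t,d):\ \sum_{u\sim t}x(u,B)\frac{\mathrm{dem}(u,d)}{\mathrm{cap}(B,d)}\le\alpha_B .$$

Its value is at most $\mathrm{opt}$. Fix an optimal solution and define the *relative size* $q(u,B)=p(u,B)/(1+\alpha_B)$. Summing the constraints over $d$ gives

$$\forall (B,t):\quad\sum_{u\sim t}x(u,B)\,q(u,B)\le D.\tag{2}$$

## III. Separator-Based Mapping Algorithm

In this section and the next, the spans are nested and $D=3$. Smaller $D$ is handled by adding resources that no task demands. We assume $m\ge2$, since otherwise only the placement phase is needed.

**Two Phase Framework.** As in [1], we first map tasks to node-types and then solve each type separately. The mapping follows the LP, except when a group of types has received too much load. Tasks are then diverted to types on the boundary of the group. Boundaries are small, so we can afford spare nodes there.

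**A Planar Graph on the Node-Types.** The following lemma is where three dimensions are essential.

**Lemma 1.** *We can construct in polynomial time a connected planar graph $\Gamma$ on $\mathcal B$ in which every $F(u)$ induces a connected subgraph.*

*Proof.* Let $\mathcal B'$ contain one type for each coordinatewise maximal capacity vector. Let $\rho_d(B)$ be the rank of $\mathrm{cap}(B,d)$ among the distinct capacities in resource $d$. Following [10, Lemma 2.3], map $B\in\mathcal B'$ to the point $\xi(B)=(4^{-\rho_1(B)},4^{-\rho_2(B)},4^{-\rho_3(B)})$. For integers $a_1,a_2,a_3$,

$$\rho_d(B)\ge a_d\text{ for all }d\iff\sum_d4^{a_d}\xi_d(B)\le3 .$$

Thus $F(u)\cap\mathcal B'$ is cut out by a half-space. By maximality, so is each single member of $\mathcal B'$. Hence every $\xi(B)$ is a vertex of the convex hull of these points.

The edge graph of the hull is connected and planar. The vertices in a half-space induce a connected subgraph: from each vertex, a decreasing path leads to the face minimizing the defining linear function, and the graph of that face is connected.

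Finally, attach each type outside $\mathcal B'$ as a leaf to a member of $\mathcal B'$ that dominates it. If $F(u)$ contains the leaf, it also contains its neighbor. ∎

**Regions.** We use Frederickson's division theorem [16] in the following form. There is a constant $c_0$ such that, for $r\ge c_0$, the $e$ edges of a planar graph can be partitioned in polynomial time into parts of at most $r$ edges, with at most $c_0e/\sqrt r$ boundary pairs. A boundary pair consists of a part and a vertex incident to edges both inside and outside it.

Fix an integer constant $r_0\ge\max(64,c_0)$ and put $r_j=r_{j-1}^4$. Let $H\ge1$ be least such that $\Gamma$ has at most $r_H$ edges. The whole edge set is the only *region* of level $H$. For $j=H-1,\dots,1$, divide each region of level $j+1$ with parameter $r_j$ to obtain the regions of level $j$.

Fix one incident edge for each type. A region *owns* the types whose fixed edges it contains, so a region of level $j$ owns at most $2r_j$ types. Let $\partial P$ be the set of types incident to edges of $\Gamma$ both inside and outside the region $P$.

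**Lemma 2.** *(a) The sum of $|\partial P|$ over the regions of level $j$ is $O(m/\sqrt{r_j})$. (b) If $P$ owns some but not all types of $F(u)$, then $F(u)\cap\partial P\ne\emptyset$.*

*Proof.* (a) Let $B\in\partial P$, and let $Q$ be the parent region of $P$. Either $(P,B)$ is a boundary pair in the division of $Q$, or $P$ is the only part of $Q$ incident to $B$ and $B\in\partial Q$. The graph has at most $3m$ edges. So the sum at level $j$ exceeds the sum at level $j+1$ by at most $3c_0m/\sqrt{r_j}$. These terms decrease geometrically, and the sum at level $H$ is zero.

(b) Suppose $F(u)$ avoids $\partial P$. Then any type of $F(u)$ incident to $P$ has all its edges in $P$. By connectivity, every type of $F(u)$ has all its edges in $P$, and so $P$ owns them all. ∎

**Potential.** We arrange *cells* in a tree. The regions are cells, ordered by the division hierarchy. For each type $B$ and $1\le j\le H$, we add a leaf cell $(B,j)$, called a *slot*. It has level $j-1$ and is a child of the level-$j$ region that owns $B$. A region of level $j$ has at most $3r_j$ children, all of level $j-1$. For $i\ge0$, put

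$$\theta_i=1+\ln(3r_{i+1})=O(4^i),\qquad M_i=6\cdot8^{i+1}r_i .$$

Each cell is *open* or *closed*, and has a *value* $\phi_v$. The *variables* of the algorithm are the values of the slots and a *counter* $\chi_v$ for each closed cell $v$. The value of a region $P$ of level $j$ is the following sum over its children:

$$\phi_P=\sum_{v\text{ open}}\tfrac14e^{\phi_v-\theta_{j-1}}+\sum_{v\text{ closed}}\Big(\tfrac18e^{\phi_v-\theta_{j-1}}+\chi_v\Big).\tag{3}$$

For a fixed set of closed cells, every value is a convex, non-decreasing function of the variables.

In the *initial state*, all cells are open and all slots have value zero. By induction on the level, every initial value is at most $1/4$.

**Mapping Phase.** Process the tasks in decreasing order of span length. A task $u$ starts from the state left by the last earlier task whose span contains that of $u$, or from the initial state if there is none.

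The *home* of $u$ is the lowest region $Q$ that owns all of $F(u)$. Let $\kappa$ be its level. Each $B\in F(u)$ is an *option*, and has a variable, a weight $w_B\le1$ and a destination.

To define them, let $j\le\kappa$ be largest such that $q(u,B)\le8^{1-j}$. Consider the path from the slot $(B,j)$ up to $Q$.

- If no cell of level at most $\kappa-2$ on the path is closed, the option is *direct*. Its variable is $\phi_{(B,j)}$, its weight is $8^{j-1}q(u,B)$, and its destination is $B$.
- Otherwise, let $v$ be the highest such closed cell, with level $i$ and parent $P$. The option is *diverted at $v$*. Its variable is $\chi_v$, its weight is $1/(64M_i)$, and its destination is any type in $F(u)\cap\partial P$. Such a type exists by Lemma 2(b), since $P$ is below the home.

The task is handled in three steps.

1. For each option $B$, decrease its variable by $8\,x(u,B)\,w_B$.
2. In the resulting state, the *price* of option $B$ is $w_B$ times the partial derivative of $\phi_Q$ with respect to its variable. Choose an option whose price is at most $1.05$ times the least price. Increase its variable by its weight, and map $u$ to its destination.
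3. Scan the open cells bottom-up. Close a cell of level $i$ if its value exceeds $\theta_i+0.1$, and leave it open if its value is below $\theta_i$. In between, either choice is allowed. A newly closed cell gets the counter value $1/8$.

**Placement Phase.** Let $\mathrm{load}(B)$ be the maximum, over timeslots, of the total size of the active tasks mapped to $B$. Place these tasks by first-fit in order of starting timeslot, treating sizes as scalars. Tasks of size above $1/2$ use separate nodes.

When a task of size at most $1/2$ opens a node, all earlier nodes of its class are more than half full at its start. When a larger task opens a node, all earlier nodes of its class hold a large active task. Hence we purchase at most $4\,\mathrm{load}(B)+1$ nodes of type $B$.

**Time Complexity.** The tree has polynomial size and height $O(\log\log m)$. The variables are rationals of polynomial length, and Lemma 5 below bounds all values from above by $O(\log m)$. So the values, and the logarithms of the nonzero prices, can be computed to the accuracy needed in steps 2 and 3 in polynomial time.

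## IV. SepMap: Analysis

Fix a timeslot $t$. If $u\sim t$, then the earlier tasks whose spans contain that of $u$ are exactly the earlier tasks active at $t$. So the tasks active at $t$ are processed one after another from the initial state, each starting where the previous one ended. This is our only use of nesting. We analyze this sequence.

**Lemma 3.** *Processing a task does not increase the value of the root.*

*Proof.* Closing a cell of level $i$ changes its term in (3) from $E/4$ to $E/8+1/8$, where $E=e^{\phi_v-\theta_i}\ge1$. So step 3 increases no value. Steps 1 and 2 change only variables below the home $Q$. It therefore suffices to show that together they do not increase $\phi_Q$.

Let $\pi$ be the least price. Prices are derivatives at the state after step 1. By convexity, step 1 decreases $\phi_Q$ by at least

$$8\sum_Bx(u,B)\cdot\mathrm{price}(B)\ge8\pi .$$

For step 2, let $v_0$ be the lowest cell whose value can change. This is the slot for a direct option, and the parent of $v$ for an option diverted at $v$. Let $v_0,\dots,v_k=Q$ be the path to the home. The value of $v_0$ rises by at most 1.

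The cells $v_0,\dots,v_{k-2}$ have level at most $\kappa-2$, so they are open by the definition of an option. An open cell of level $i$ has value at most $\theta_i+0.1$ before step 2. If its value rises by $\delta\le1$, the value of its parent rises by at most

$$\tfrac14e^{0.1}(e^\delta-1)\le\delta/2 .$$

Hence $\phi_{v_l}$ rises by at most $2^{-l}$ for every $l<k$.

By the chain rule, the derivative of $\phi_Q$ with respect to the chosen variable is a constant times $\exp(\sum_{l<k}\phi_{v_l})$. While the variable is being increased, this derivative grows by a factor of at most $e^2$. So step 2 increases $\phi_Q$ by at most $1.05\,e^2\pi\le8\pi$. ∎

We next show that the counters record the diverted tasks.

**Lemma 4.** *Let $v$ be a closed cell of level $i$. If $k$ tasks have so far chosen options diverted at $v$, then $\chi_v\ge k/(64M_i)$. In particular, $\chi_v\ge0$.*

*Proof.* Suppose option $B$ of a task $u$ is diverted at $v$, and let $(B,j)$ be its slot. Then $j\le i+1<\kappa$. The maximality of $j$ gives $q(u,B)>8^{-j}\ge8^{-(i+1)}$.

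At most $2r_i$ types have a slot in the subtree of $v$. By (2), the sum of $x(u,B)$ over all options ever diverted at $v$ is at most $2r_i\cdot3\cdot8^{i+1}=M_i$. So step 1 removes at most $8M_i/(64M_i)=1/8$ from $\chi_v$ in total, which is its starting value. Each of the $k$ tasks adds $1/(64M_i)$. ∎

**Lemma 5.** *After each task, every cell of level $i$ has value at most $2\theta_i$.*

*Proof.* The root has value at most $1/4$ by Lemma 3. Let $v$ have level $i$, and assume the claim for its parent. By Lemma 4, all terms in (3) are non-negative, so $\frac18e^{\phi_v-\theta_i}\le2\theta_{i+1}$. Since $r_{i+1}\ge64$,

$$e^{\phi_v-\theta_i}\le16\,(1+\ln3+4\ln r_{i+1})\le3e\,r_{i+1}=e^{\theta_i}.\qquad∎$$

**Lemma 6.** *There are an absolute constant $C$ and numbers $z_B\ge0$ with $\sum_Bz_B=O(m)$ such that $\mathrm{load}(B)\le C(1+\alpha_B)+z_B$ for all $B$.*

*Proof.* Consider the state after the last task active at $t$.

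*Direct tasks.* The total weight added to the slot $(B,j)$ equals its final value plus the total amount removed in step 1. Multiply by $8^{1-j}$ and sum over $j$. By Lemma 5 and (2), the tasks mapped directly to $B$ have total relative size at most

$$\sum_{j\ge1}8^{1-j}\cdot2\theta_{j-1}+8\cdot3=:C .$$

The series converges because $\theta_j=O(4^j)$. These tasks have total size at most $C(1+\alpha_B)$.

*Diverted tasks.* Let $P$ be a region of level $j$. The counters of its closed children sum to at most $\phi_P\le2\theta_j$. By Lemma 4, the number of tasks diverted at these children is at most

$$E_j=128\,\theta_jM_{j-1}=O\big(32^j\,r_j^{1/4}\big).$$

Each goes to a type in $\partial P$, where its size is at most 1. Let $z_B$ be the sum of $E_{\mathrm{level}(P)}$ over the regions $P$ with $B\in\partial P$. This number does not depend on $t$. By Lemma 2(a),

$$\sum_Bz_B=O\Big(m\sum_{j\ge1}32^j\,r_j^{-1/4}\Big)=O(m),$$

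since $r_j=r_0^{4^j}$. ∎

**Theorem 7.** *For $D\le3$ and nested spans, SepMap runs in deterministic polynomial time and outputs a solution of cost $O(\mathrm{opt}+m\cdot c_{\max})$.*

*Proof.* By Lemma 6, the placement phase purchases at most $4C\alpha_B+(4C+1+4z_B)$ nodes of type $B$. The first terms cost at most $4C\cdot\mathrm{opt}$ in total. The remaining terms add up to $O(m)$ nodes. ∎

## V. Hardness for Four Resources

With four resources, a node-type can encode an axis-parallel rectangle and a task can encode a point. The task fits the type exactly when the point lies in the rectangle.

Fix an integer $h\ge2$. From a 3SAT formula, we construct rectangles and, for each of $h$ *rounds*, a constant number of *batches* of points. If the formula is satisfiable, different rounds can be served by disjoint sets of rectangles. Otherwise, some batch of each round is forced onto rectangles that all the earlier rounds have used. The timeline tries every sequence of batches.

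### A. Label Cover and Parameters

A label cover instance is a bipartite multigraph with a map $\pi_e:[\sigma]\to[\sigma]$ on each edge. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of its left end to the label of its right end.

We use the following consequence of the PCP and parallel repetition theorems [17, 18, 19]. For each fixed $0<\eta<1/2$, there are $\Delta,\sigma\le\eta^{-O(1)}$ and a polynomial time reduction from 3SAT to $\Delta$-regular instances with sides of equal size. For a satisfiable formula, some labeling satisfies every edge. Otherwise, no labeling satisfies more than an $\eta$ fraction of the edges. (The biregular instances of [19] acquire equal sides by copying vertices, which preserves the optimum.)

Choosing labels at random from lists gives the following.

$(*)$ *If the formula is unsatisfiable and each vertex has a list of at most $k$ labels, then at most a $k^2\eta$ fraction of the edges are satisfied by some pair of labels from the lists of their ends.*

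Put $\delta_1=1/2$. For $j=1,\dots,h$ in turn, define

$$\ell_j=\lceil8/\delta_j\rceil,\qquad k_j=\lceil h\ln(4/\delta_j)\rceil,\qquad\eta_j=\frac{\delta_j}{16\,\ell_j^2k_j^2}.$$

Apply the reduction with soundness $\eta_j$ to the formula. This gives an instance with $N_j$ vertices per side, degree $\Delta_j$ and $\sigma_j$ labels. Identify each side with $\mathbb Z_{N_j}$, and split the edges into $\Delta_j$ perfect matchings.

Let $I_j$ be the set of pairs $(\mu,z)$, where $0\le\mu\le\ell_j$ and $z$ is a function from $[\sigma_j]^{\ell_j}$ to $\mathbb Z_h$. The pairs with a given $\mu$ form *block* $\mu$. Order $I_j$ block by block, and put

$$L_j=|I_j|,\qquad G_j=\mathbb Z_{N_j}^{\ell_j},\qquad\delta_{j+1}=\frac{\delta_j}{16\,L_j\,3^{L_j}} .$$

Apart from $N_j$ and $G_j$, these parameters depend only on $h$.

### B. Rectangles and Batches

The *stages* are the elements of $I_1\times\dots\times I_h$, numbered $1,\dots,L$ in lexicographic order. Let $G=G_1\times\dots\times G_h$ and $K=G\times\mathbb Z_3$. A *state* is a string in $K^L$.

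A *point* is a pair of states $(X,Y)$. Its horizontal coordinate is the lexicographic rank of $X_1\cdots X_L$. Its vertical coordinate is the rank of the reversed string $Y_L\cdots Y_1$. For a stage $i$, an element $g\in G$ and a state $\omega$, let $R(i,g,\omega)$ be the set of points with

$$X_l=\omega_l\ \ (l<i),\qquad X_i=\omega_i+(g,0),\qquad Y_l=\omega_l\ \ (l\ge i).$$

These conditions fix a prefix of each coordinate string, so $R(i,g,\omega)$ is an axis-parallel rectangle. There are $m=L\,|G|\,|K|^L$ rectangles, which is polynomial for fixed $h$.

We view a point as a walk from $Y$ to $X$. At stage $i$, the walk adds the *move* $X_i-Y_i$ to digit $i$. The point lies in $R(i,g,\omega)$ exactly when the walk enters stage $i$ in state $\omega$ and makes the move $(g,0)$.

**Batches.** Fix a round $j$, and drop the subscript $j$ from $\ell,\sigma,\Delta$. A *line* $W$ is a set of $L_j$ stages obtained by fixing all components except the $j$-th. We identify it with $I_j$, preserving the order. A *seed* is a triple $(W,g,Y)$ consisting of a line, an element $g\in G$ and a state. There are $m/L_j$ seeds.

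A batch is indexed by a pair $(\tau,b)$ with $\tau\in[\Delta]^\ell$ and $b\in\mathbb Z_3^{I_j}$. Given a seed, read $g_j=(v_1,\dots,v_\ell)$ as a tuple of left vertices. Let $e_\nu=(v_\nu,v'_\nu)$ be the edge at $v_\nu$ in matching number $\tau_\nu$. The *question* of block $\mu$ is the element $g^\mu\in G$ obtained from $g$ by replacing $g_j$ with

$$(v'_1,\dots,v'_\mu,\ v_{\mu+1},\dots,v_\ell).$$

The seed defines the following walk from $Y$. At a stage $i\in W$ in block $\mu$, the move is $(g^\mu,b_i)$. At a stage outside $W$, the move is $(0,1)$. Call a stage $i\in W$ *on* if $b_i=0$. The resulting point lies in one rectangle for each on stage, and in no other rectangle.

For $a\in[\sigma]^\ell$, write

$$a^\mu=(\pi_{e_1}(a_1),\dots,\pi_{e_\mu}(a_\mu),\ a_{\mu+1},\dots,a_\ell).$$

The point is *legal* if, for every $a$, the values $z(a^\mu)$ over the on stages $(\mu,z)$ include all of $\mathbb Z_h$. The batch $(\tau,b)$ consists of the legal points over all seeds. In particular, each of its points lies in some rectangle.

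### C. Properties of the Batches

**Lemma 8.** *A rectangle contains at most one point of each batch.*

*Proof.* Suppose $R(i,g',\omega)$ contains the point of the seed $(W,g,Y)$. The stage $i$ determines $W$ and the block $\mu$. For fixed $\tau$, the map $g\mapsto g^\mu$ is a bijection, so $g'$ determines $g$. All the moves are now known. Undoing those before stage $i$ recovers $Y$ from $\omega$. ∎

**Lemma 9.** *If the formula is satisfiable, the rectangles can be colored by $\mathbb Z_h$ so that every point of every batch lies in a rectangle of each color.*

*Proof.* Fix a satisfying labeling of each of the $h$ instances. For $g_j\in G_j$, let $\lambda_j(\mu,g_j)$ be the tuple of labels of its entries, reading the first $\mu$ as right vertices and the rest as left vertices. If stage $i$ has components $(\mu_j,z_j)$, give $R(i,g,\omega)$ the color

$$\sum_{j=1}^hz_j\big(\lambda_j(\mu_j,g_j)\big).$$

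Consider a point of round $j$, and let $a$ be the tuple of labels of $v_1,\dots,v_\ell$. All summands except the $j$-th are the same for the rectangles containing the point. At an on stage $(\mu,z)$, the $j$-th summand is $z(a^\mu)$, because every $e_\nu$ is satisfied. By legality, it takes all values. ∎

The next lemma is the main step.

**Lemma 10.** *Suppose the formula is unsatisfiable, and let $A$ be a set of at least $\delta_jm$ rectangles. Then some batch of round $j$ has at least $\delta_{j+1}m$ points that lie only in rectangles of $A$.*

*Proof.* We also drop the subscript $j$ from $\delta,k,\eta$.

*Steering the walks.* Group the rectangles into triples $R(i,g,\omega)$ that differ only in the $\mathbb Z_3$-part of $\omega_i$. Identify each triple with $\mathbb Z_3$, and choose a permutation of it as follows:

- the identity, if all three members are in $A$;
- a transposition fixing a member of $A$, if one or two are in $A$;
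- a 3-cycle, if none is in $A$.

Let $\beta(i,g,\omega)\in\mathbb Z_3$ be the amount by which this permutation shifts $R(i,g,\omega)$. Then $\beta$ vanishes only on rectangles of $A$, and on at least half of them. Moreover, for fixed $i$ and $g$, adding $(g,\beta(i,g,\omega))$ to digit $i$ of $\omega$ is a bijection on states. Indeed, it is a permutation within triples followed by a translation.

Choose $\tau$ and a seed uniformly at random. The edges $e_1,\dots,e_\ell$ are then independent and uniform. Generate $b$ during the walk: on entering a stage $i\in W$ of block $\mu$ in state $\omega$, set $b_i=\beta(i,g^\mu,\omega)$. The resulting point lies only in rectangles of $A$. We show that it is legal with probability at least $\delta/16$.

Each step of the walk is a bijection. So, conditioned on $(\tau,W,g)$, the state at any fixed position of the walk is uniform.

*Two dense blocks.* At a uniformly random stage of $W$, the triple (stage, question, entering state) is uniform over all rectangles. So the expected fraction of on stages is at least $\delta/2$.

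Call a block *dense* if at least a $\delta/4$ fraction of its stages are on. The blocks have equal sizes, so the expected fraction of dense blocks is at least $\delta/4$. Therefore

$$\Pr[\text{at least two blocks are dense}]\ge\frac\delta4-\frac1{\ell+1}\ge\frac\delta8.\tag{4}$$

*Dense blocks give short lists.* Let $\Lambda_\mu$ be the set of tuples $y\in[\sigma]^\ell$ for which the values $z(y)$, over the on stages of block $\mu$, miss some color. Fix one missing color for each $y\in\Lambda_\mu$. The fraction of functions $z$ that avoid all these colors is $(1-1/h)^{|\Lambda_\mu|}$. For a dense block this fraction is at least $\delta/4$, and so $|\Lambda_\mu|\le k$.

If the point is illegal, there is a tuple $a$ with $a^\mu\in\Lambda_\mu$ for all $\mu$.

*Decoding.* Fix blocks $\mu<\mu'$, and put $\nu=\mu+1$. Condition on $W$, on the components of $g$ other than $g_j$, on the edges other than $e_\nu$, and on the state $\omega^*$ just after the last stage of block $\mu$. Since $\omega^*$ is uniform given $(\tau,W,g)$, the edge $e_\nu=(v_\nu,v'_\nu)$ is still uniform.

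The question of block $\mu$ is now a function of $v_\nu$ alone. Running the bijections backwards from $\omega^*$ shows that the on stages of block $\mu$ are a function of $v_\nu$ alone. Likewise, the questions of all later blocks are functions of $v'_\nu$ alone. Running forwards from $\omega^*$ shows that the on stages of block $\mu'$ are a function of $v'_\nu$ alone.

We can thus define lists on the vertices. The list of $v_\nu$ consists of the $\nu$-th entries of the tuples in $\Lambda_\mu$, and the list of $v'_\nu$ consists of the $\nu$-th entries of the tuples in $\Lambda_{\mu'}$. If the corresponding block is not dense, we use the empty list instead. Each list has at most $k$ labels.

If both blocks are dense and the point is illegal, the two lists contain $a_\nu$ and $\pi_{e_\nu}(a_\nu)$, respectively. By $(*)$, this event has probability at most $k^2\eta$.

There are at most $\ell^2$ pairs of blocks. By (4),

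$$\Pr[\text{the point is legal}]\ge\delta/8-\ell^2k^2\eta=\delta/16 .$$

By averaging, there are $\tau$ and $b$ such that at least a $\delta/(16\cdot3^{L_j})$ fraction of the $m/L_j$ seeds generate $b$ and give a legal point. These points belong to the batch $(\tau,b)$. They are distinct by the proof of Lemma 8. ∎

### D. The Timeline

The timeslots are the sequences $(t_1,\dots,t_h)$, where $t_j$ is a batch index of round $j$, in lexicographic order. For each prefix $(t_1,\dots,t_j)$ and each point of the batch $t_j$, create a task of round $j$ at that point. Its span consists of all timeslots with this prefix.

The spans are nested, and the number of tasks is polynomial. The timeline has length $T=\prod_j\Delta_j^{\ell_j}3^{L_j}$, which depends only on $h$. Below, a *mapping* sends each task to a rectangle containing its point.

**Lemma 11.** *(a) If the formula is satisfiable, some mapping gives each rectangle at most one active task at every timeslot. (b) Otherwise, for every mapping and every set $A_1$ of at least $m/2$ rectangles, some rectangle of $A_1$ receives $h$ simultaneously active tasks.*

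*Proof.* (a) Using Lemma 9, map each task of round $j$ to a rectangle of color $j \bmod h$. The tasks of one round that are active at a timeslot form one batch. By Lemma 8, they use distinct rectangles.

(b) Suppose we have chosen $t_1,\dots,t_{j-1}$ and a set $A_j$ of at least $\delta_jm$ rectangles. Let $t_j$ be the batch given by Lemma 10. At least $\delta_{j+1}m$ tasks of round $j$ with prefix $(t_1,\dots,t_j)$ can only be mapped into $A_j$. By Lemma 8, they occupy distinct rectangles. Let $A_{j+1}\subseteq A_j$ be the set of these rectangles.

The final set $A_{h+1}$ is nonempty. Each of its rectangles has received a task from every round, and these tasks are all active at $(t_1,\dots,t_h)$. ∎

**Theorem 12.** *For every integer $c\ge1$ there is a $T$ for which the following holds. Given an instance with $D=4$, unit costs, nested spans and $T$ timeslots, it is NP-hard to distinguish $\mathrm{opt}\le m$ from $\mathrm{opt}>cm$. Consequently, unless P = NP, no polynomial time algorithm achieves (1) for any fixed $D\ge4$.*

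*Proof.* Take $h=2c+1$. All coordinates are integers in $[1,Z]$, where $Z=|K|^L$. The rectangle $[x_1,x_2]\times[y_1,y_2]$ becomes a node-type of cost 1 with capacity

$$(3Z+x_2,\ 3Z-x_1,\ 3Z+y_2,\ 3Z-y_1).$$

A task at the point $(x,y)$ has demand

$$(3Z+x,\ 3Z-x,\ 3Z+y,\ 3Z-y).$$

A task fits a type exactly when the rectangle contains its point. No node can hold two active tasks, since together they demand more than $6Z$ of the first resource.

If the formula is satisfiable, one node of each type suffices by Lemma 11(a). Suppose it is unsatisfiable and some solution has at most $cm$ nodes. Then at least $m/2$ types have at most $2c$ nodes each. By Lemma 11(b), one of these types hosts $2c+1$ simultaneously active tasks, a contradiction.

An algorithm achieving (1) with constant $c$ would distinguish $\mathrm{opt}\le m$ from $\mathrm{opt}>2cm$. For $D>4$, add resources that no task demands. ∎

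This encoding relies on small differences between capacities. One more resource removes that dependence.

**Corollary 13.** *For $D=5$, unit costs, nested spans and every integer $c\ge1$, it is NP-hard to distinguish instances with $\mathrm{opt}\le m$ from instances that need more than $cm$ nodes even after all capacities are multiplied by $c$.*

*Proof.* Take $h=2c^3+1$ and $\gamma=c^2+1$. Use the capacities and demands

$$(\gamma^{x_2},\gamma^{-x_1},\gamma^{y_2},\gamma^{-y_1},1)\qquad\text{and}\qquad\tfrac1c\,(\gamma^{x},\gamma^{-x},\gamma^{y},\gamma^{-y},1).$$

These numbers have polynomial binary length. If the rectangle contains the point, the task fits. Otherwise, some demand is at least $\gamma/c>c$ times the capacity, so the task does not fit even an enlarged node.

By the fifth resource, an enlarged node holds at most $c^2$ active tasks. A type with at most $2c$ nodes therefore holds fewer than $h$, and Lemma 11 applies as before. ∎

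## VI. Conclusions

Unless P = NP, TL-Rightsizing admits no approximation ratio that depends only on the number of resources, even with a constant number of spare nodes per type. For nested spans we located the threshold exactly: a constant ratio with $O(m)$ spare nodes is achievable for three resources and NP-hard for four. The constants in SepMap are large, and we have not evaluated it experimentally.

Three questions remain. The first is whether Theorem 7 extends to arbitrary spans. The second is whether its additive term can be reduced to $O(\mathrm{cost}(\mathcal B))$ when prices vary widely. The third is how fast the best ratio grows with $m$ and $T$ for a fixed $D\ge4$.
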